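# Factor Two Is Asymptotically Optimal for the Core with Bounded Coalition Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in an unweighted friendship graph are divided into coalitions of size at most $k$, and each agent's utility is the number of friends in her coalition. It is known that some partition leaves no group of at most $k$ agents able to more than double all of their utilities. We prove that no smaller factor works for all $k$. For every $\alpha<2$ there is an integer $s$ such that, for every $k\ge s$, some graph has the following property: in every partition with size bound $k$, some group of at most $s$ agents can all improve by a factor greater than $\alpha$. Since $s$ does not depend on $k$, extra capacity does not restore stability. We also prove that, for every $\alpha<2$ and every sufficiently large fixed $k$, it is NP-hard to distinguish games with a non-empty core from games whose $\alpha$-approximate core is empty.

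## 1 Introduction

Consider a school that divides its pupils into classes of at most $k$, where each pupil wants many friends in her class. A group of pupils has a good case against the division if each of them would have more friends in a class formed by that group. If the school cannot prevent all such complaints, it has two natural remedies. It can dismiss a complaint unless every member would gain substantially, or it can make the classes much larger than any group that is able to complain. How large must the required gain be? Do larger classes help?

These are questions about the core of additively separable hedonic games (ASHGs) with bounded coalition size, as studied by Levinger, Hazon, Simola and Azaria [9]. For unweighted graphs, they proved that the core is non-empty when $k=3$ and left larger $k$ open. Their heuristic found a core partition in each of more than 100 million random games with $k=5$. They also proved that some partition always prevents every feasible group from more than doubling all of its members' utilities.

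In this paper we show that this factor of 2 is the best constant that holds for all $k$. Fix any $1\le\alpha<2$. Both of our results concern unweighted graphs.

- **Existence (Theorem 9).** There is an integer $s$ such that, for every $k\ge s$, some graph has no partition with size bound $k$ that resists $\alpha$-improvements by groups of at most $s$ agents. This remains true if deviators also demand any fixed additive gain.
- **Finding (Theorem 10).** For every sufficiently large fixed $k$, it is NP-hard to find an $\alpha$-approximately stable partition, even if an exactly stable partition is promised to exist.

The main difficulty is that a partition may use any part of a gadget and may merge parts of different gadgets. Heavy edges, which are the usual way to hold a gadget together, are not available. We use a large population of *helpers* instead. Any partition determines a number $a$ such that almost all helpers have utility at least $a$, while many have utility at most $a$. We build gadgets in which every helper has almost $2a$ friends, but which unravel if a few designated agents are missing and each helper must keep $a$ friends. Such a gadget behaves like an indivisible coalition, so it can implement cyclic preferences. The value of $a$ depends on the partition, so the graph contains gadgets for every value that can occur.

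In summary, the best factor that can be guaranteed tends to 2 as $k$ grows, and the same threshold separates efficient computation from NP-hardness. Our constant $s$ is very large, and we make no claim about small values of $k$.

## 2 Related Work

ASHGs were studied by Bogomolnaia and Jackson [1]. The closest work to ours is that of Levinger et al. [9]. Besides the results above, they obtain an additive approximation of $\lfloor k/2\rfloor-1$ for the unweighted core. For weighted graphs, they show that the exact core can be empty and that deciding whether it is empty is NP-hard. McKay and Manlove [10] proved that stable partitions into triples exist under binary symmetric preferences. Bullinger et al. [2] consider single-agent deviations under size bounds, and Fioravantes et al. [6] consider welfare maximization.

Relaxations of the core by an improvement factor, or by a bound on the size of deviating groups, are studied by Fanelli et al. [5] and by Demeulemeester and Peters [3]. Li et al. [8] and Shah and Viswanathan [14] study approximate cores when the number of groups is prescribed and the groups must be balanced.

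Rahn and Schäfer [13] prove that 2-approximate strong equilibria exist in polymatrix coordination games. They show that improvement dynamics can cycle for every factor below 2, and that equilibria can fail to exist below the golden ratio. Their examples use edge payoffs and strategy sets to control which agents can cooperate. In our model every edge has weight one and every set of at most $k$ agents is feasible.

We use three classical ideas. Our cyclic preferences come from the roommates example of Gale and Shapley [7]. The unravelling is a contagion with threshold just below one half, as in Morris [11]. The random placement of gadgets follows the construction of hypergraphs without short cycles by Erdős and Hajnal [4].

## 3 Preliminaries

Let $G=(V,E)$ be a finite simple graph. Its vertices are *agents*, and adjacent agents are *friends*. We write $W(v,S)$ for the number of friends of $v$ in $S$. A coalition is *$k$-bounded* if it has at most $k$ members, and a partition of $V$ is $k$-bounded if all its coalitions are. If $v\in C\in P$, the utility of $v$ is $u(v,P)=W(v,C)$.

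**Definition 3.1.** Let $\alpha\ge1$. A non-empty coalition $S$ *$\alpha$-blocks* $P$ if $W(v,S)>\alpha\,u(v,P)$ for all $v\in S$. The *$\alpha$-core* of $(G,k)$ consists of the $k$-bounded partitions that no $k$-bounded coalition $\alpha$-blocks. The *core* is the $1$-core.

**Proposition 1 ([9]).** *The $2$-core is never empty. For fixed $k$, a member can be found in polynomial time.*

*Proof.* Let a $2$-blocking coalition $S$ break off. At most $\sum_{v\in S}u(v,P)$ edges inside the old coalitions touch $S$. The number of edges inside $S$ is $\frac12\sum_{v\in S}W(v,S)$, which is larger. The number of edges inside coalitions therefore increases, and this can happen at most $|E|$ times. ∎

A *$w$-fold cover* of a graph replaces each vertex by $w$ copies, and each edge by a perfect matching between the copies of its ends. We need the following standard facts.

**Lemma 2.**

1. *Given $M$ and finitely many graphs, there is $w>M$ such that each of them has a $w$-fold cover with no cycle of length at most $M$.*
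2. *Given $k$ and $q_1,\dots,q_\Lambda\ge2$, there is a finite set with $\Lambda$ partitions, the $j$-th into blocks of size $q_j$, whose point–block incidence graph has no cycle of length at most $2k$.*

*Proof.* Take a free group with a generator $g_e$ for each edge. Free groups are residually finite, so there is a finite quotient $\Gamma$ in which no non-empty reduced word of length at most $M$ is trivial. In particular, $w=|\Gamma|>M$. Orient each edge $e=uv$ and join $(u,x)$ to $(v,xg_e)$ for every $x\in\Gamma$. A short cycle would give a short trivial reduced word.

For (2), partition the grid $[q_1]\times\dots\times[q_\Lambda]$ into lines in each of its $\Lambda$ directions, and apply (1) to the incidence graph. ∎

## 4 Building Blocks

### 4.1 Gadgets

**Definition 4.1 (Gadget).** Let $t\ge2$, and let $Q$ be a set of more than $t$ *terminals*. Let $A_1,\dots,A_\ell$ be a cyclic list of $t$-subsets of $Q$ in which every $t$-subset appears. The *gadget of order $t$* has one stage for each $A_j$. Stage $j$ consists of $t^2$ *junctions* and of $t^2$ *layers* with $t$ vertices each. Its edges are as follows.

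- Every junction of stage $j$ is joined to all of $A_j$.
- The $i$-th junction of stage $j$ is joined to the whole $i$-th layer of stage $j-1$.
- The junctions of stage $j$ are split into $t$ groups of size $t$. Each vertex of the first layer of stage $j$ is joined to its own group.
- Consecutive layers of a stage are completely joined, and the last layer of stage $j$ is completely joined to $A_j$.

The non-terminal vertices are *helpers*, and their number is the *size* of the gadget.

Every helper has exactly $2t+1$ friends, of whom at most $t$ are terminals.

For the rest of this section, fix an integer $b\ge12$ and finitely many gadgets. Let $R$ satisfy $R\ge(2t+1)^m$ whenever one of these gadgets has order $t$ and size $m$. Fix $M$, and apply Lemma 2(1), with a common $w>M$, to $K_{2b+2}$ and to the subgraphs induced by the helpers of the gadgets.

The cover of $K_{2b+2}$ is the *base graph*. It is $(2b+1)$-regular, and we regard all its vertices as helpers. A *lifted gadget* is obtained by replacing the helper subgraph by its cover. Terminals are not copied, and each copy of a helper keeps the terminal friends of the original. Thus helpers keep their degrees, while terminal degrees are multiplied by $w$.

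**Lemma 3.** *Consider the lift of a gadget of order $t$, and a vertex set $C$ that misses at least $t$ terminals. Call a helper in $C$ weak if it has at most $t+1$ friends in $C$. Every helper in $C$ can be assigned to a weak helper, reachable from it inside $C$, so that at most $R$ helpers are assigned to each weak helper.*

*Proof.* Let $m$ be the size of the gadget, and choose $A_j$ disjoint from $C$. Rank the helpers of the original gadget stage by stage, starting with stage $j$. Within a stage, put the junctions first and then the layers in order. Every helper has at least $t$ friends that belong to $A_j$ or have smaller rank. Copies inherit their ranks, so this also holds in the lift.

A helper in $C$ that is not weak has at least $t+2$ of its $2t+1$ friends in $C$. One of these must be a helper of smaller rank. Following such friends, we reach a weak helper in fewer than $m$ steps. At most $(2t+1)^m\le R$ helpers lie within that distance of a given helper in the helper subgraph. ∎

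### 4.2 Sparse Systems

Fix $k\ge2$. None of the parameters above depends on $k$.

**Definition 4.2 (System).** The agents of a *system* are *helpers* and *principals*, and they are partitioned into *units*. Every helper is a unit by itself. A *gate* is a copy of the base graph or of a lifted gadget. Its helpers are placed on distinct helpers, and its terminals on distinct principals, with at most two in any unit. The graph of the system is the union of its gates. The system is *sparse* if its unit–gate incidence graph has no cycle of length at most $2k$.

Every edge joins two different units. Hence, in a sparse system, every edge belongs to exactly one gate.

Let $C$ be a $k$-bounded coalition. For each gate that has an edge inside $C$, its edges inside $C$ form a *piece* of $C$. An *occurrence* is a pair consisting of a helper and a piece that contains it. A *link* is a helper with at least two occurrences. A piece of a gadget of order $t$ is *intact* if $C$ misses fewer than $t$ terminals of the gate, and it is *broken* otherwise.

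The next lemma limits what can be gained by merging parts of gates. Its bounds do not depend on $k$.

**Lemma 4.** *Let $C$ be a $k$-bounded coalition in a sparse system, and let $a\ge12$. Suppose that $C$ has $p$ principals and $h$ helpers, and that $z$ of these helpers have fewer than $a$ friends in $C$. Put $\Phi(C)=p+z+h/M$.*

1. *There are at most $5\Phi(C)$ links, and they have at most $10\Phi(C)$ occurrences.*
2. *The broken pieces of order at most $a-2$ contain at most $11R\,\Phi(C)$ occurrences.*

*Proof.* The incidence graph between the pieces of $C$ and the units that they meet involves at most $k$ units, so it is a forest. Root each component at a unit. Every piece has at least one child.

Call a piece *large* if it has more than $M$ helpers or meets at least two units of principals. A large piece has at least $M$ helper children or a child that is a unit of principals. The number $L$ of large pieces is therefore at most $p+h/M$.

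Call the other pieces *small*. A small piece with $c$ children has at most $3c$ edges. Indeed, its helpers induce a forest with at most $c$ edges. If it meets a unit of principals, then it has exactly $c$ helpers, each with at most two edges to that unit.

Let $\sigma$ be the total number of children of small pieces. At most $p+z+L$ of these children are units of principals, helpers counted by $z$, or parents of large pieces. Every other such child is a helper with at least 12 edges in $C$, all in small pieces. Small pieces have at most $3\sigma$ edges, so there are at most $6\sigma/12$ of these helpers. Thus $\sigma\le2(p+z+L)$, and the number of pieces is at most
$$L+\sigma\le 3L+2p+2z\le5\Phi(C).$$
A link with $d$ occurrences is the parent of at least $d-1\ge d/2$ pieces. This proves (1).

A weak helper of a broken piece of order $t\le a-2$ has fewer than $a$ friends in that piece. It is therefore a link or is counted by $z$. There are at most $11\Phi(C)$ occurrences of such helpers, and Lemma 3 gives (2). ∎

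We next show that a sparse system can have a gate inside every large set of units. Divide the units into non-empty *classes*, where units in the same class have identically labelled members. A *pattern* consists of $q\ge2$ positions, a class for each position, and a rule for placing a gate on any $q$ distinct units from these classes.

**Lemma 5.** *Fix a sparse system, finitely many patterns, and $0<\delta\le1$. For every sufficiently large $\nu$, gates can be added to $\nu$ disjoint copies of the system so that it stays sparse and has the following property. Whenever at least a $\delta$-fraction of each class is selected, every pattern has a gate that uses only selected units.*

*Proof.* Let $\theta=1/(2k)$. For a pattern with $q$ positions, add each possible placement independently with probability $\nu^{1-q+\theta}$.

For a fixed selection and pattern, the number of added gates on selected units is binomial with mean $\Omega(\nu^{1+\theta})$. By the Chernoff bound, it is less than $\nu$ with probability $\exp(-\Omega(\nu^{1+\theta}))$. There are $2^{O(\nu)}$ selections. Hence, with probability tending to one, every selection contains at least $\nu$ gates of every pattern.

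Now consider an incidence cycle of length at most $2k$ with $j$ new gates, where $1\le j\le k$. Deleting these gates leaves $j$ paths, each inside one copy of the original system. There are $O(\nu^j)$ choices for the paths. Each new gate must contain two specified units, which contributes a factor $O(\nu^{q-2}\nu^{1-q+\theta})=O(\nu^{\theta-1})$ to the expected count. The expected number of short cycles is thus $O(\nu^{k\theta})=O(\sqrt\nu)$.

With probability tending to one there are fewer than $\nu$ short cycles. Delete one new gate from each. ∎

## 5 Stability

### 5.1 Existence

Fix $1\le\alpha<2$ and $0<\gamma\le1$. The value $\gamma=1$ suffices for the existence result, and smaller values are needed in Section 5.2. We choose the parameters in the following order.

1. Choose $b\ge12$ with $2b>\alpha(b+2)$. Then $2t+1>\alpha(t+2)$ for all $t\ge b$. The integers $t=b,\dots,2b-1$ are the *levels*.
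2. Let $r=\lceil10b/\gamma\rceil$.
3. For each level $t$, take a gadget $F_t$ of order $t$ with $r$ *high* and $r$ *low* terminals. List every $t$-subset once, so that all low terminals have the same degree $\lambda_t\ge1$. Then repeat the subsets of high terminals until every high terminal has degree at least $3\lambda_t$. Let $m$ be the largest size of these gadgets, and note that $m\ge3b$.
4. Choose any integers $R\ge(4b)^m$ and $M\ge2000\,bRm/\gamma$, and take $w$-fold covers as in Section 4.1.

Every gate will have at most $mw+2r$ agents. Only now do we fix $k\ge2$.

**The graph $G_0$.** A *trio* is a unit of three principals $x_0,x_1,x_2$, with indices taken modulo 3. Start with $m$ disjoint base gates and $2b+2$ isolated trios of each level. The helpers form one class, and the trios of each level form a class.

The base graph is one pattern. For each level $t$ and each index $i$ there is also a pattern $(t,i)$. It places the lift of $F_t$ on helpers and on $r$ trios of level $t$, using $x_i$ of each trio as a high terminal and $x_{i+1}$ as a low terminal.

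Apply Lemma 5 with $\delta=1/w$, and let $G_0$ be the resulting graph. If $n$ is the number of trios of each level, then there are $N=mwn$ helpers. The copies of the initial base gates partition the helpers.

**Lemma 6.** *In $G_0$, a $k$-bounded coalition has at most as many intact pieces as principals. Moreover, in any $k$-bounded partition and for any level $t$, there are at most $\gamma n/(8b)$ intact pieces of order $t$, and at most $\gamma n/4$ trios lie on the gates of two or more of them.*

*Proof.* An intact piece of $C$ *holds* a trio of its gate if both terminals from that trio belong to $C$. A piece of order $t$ fails to hold at most $t-1$ of its $r$ trios.

By sparsity, the intact pieces of $C$ and the trios that they hold form a forest. Root each component at a trio. Every piece of order $t$ has at least $r-t\ge8b/\gamma$ children, which gives the first statement.

Only one coalition can contain two members of a given trio. Hence the total number $I$ of intact pieces of order $t$ is at most $n/(r-t)\le\gamma n/(8b)$. A trio that is held twice is the parent of a piece, so there are at most $I$ such trios. At most $(t-1)I$ trios lie on the gate of an intact piece that does not hold them. Together these are at most $tI\le\gamma n/4$ trios. ∎

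For the next two lemmas, let $G$ contain $G_0$ as an induced subgraph, and suppose that the helpers of $G_0$ have no friends outside $G_0$. Let $P$ be a $k$-bounded partition of $G$. Pieces refer to the restriction of $P$ to $G_0$. Define the *price* $a$ as the least integer such that at least $N/w$ helpers of $G_0$ have utility at most $a$. Fewer than $N/w$ of them have utility below $a$. Since $3bn\le N/w$ and $w>M$, we have
$$\sum_{C\in P}\Phi\bigl(C\cap V(G_0)\bigr)\le 3bn+\frac Nw+\frac NM\le\frac{3N}M. \tag{1}$$

**Lemma 7.** *If no gate of $G_0$ $\alpha$-blocks $P$, then $a-2$ is a level.*

*Proof.* By Lemma 5, some base gate consists of helpers with utility at most $a$. If $a\le b+1$, this gate $\alpha$-blocks $P$. Thus $a\ge b+2$.

Suppose that $a\ge2b+2$, so that every level is at most $a-2$. Consider a helper that has utility at least $a$ and is not a link. It lies in a single piece, and that piece cannot come from a base gate, whose degree is $2b+1$. The piece is therefore broken or intact. Lemmas 4 and 6, together with (1), give
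$$N\le\frac Nw+\frac{15N}M+\frac{33RN}M+b\cdot\frac{n}{8b}\cdot mw\le\Bigl(\frac{49R}M+\frac18\Bigr)N<N,$$
a contradiction. ∎

Call a trio *unaided* if its members receive total utility less than $w/4$ from agents outside $G_0$.

**Lemma 8.** *If every level has at least $\gamma n$ unaided trios, then some gate of $G_0$ $\alpha$-blocks $P$.*

*Proof.* By Lemma 7, we may assume that $t=a-2$ is a level. By Lemma 4 and (1), the broken pieces of order $t$ contain at most $33RN/M$ occurrences. Each occurrence gives total utility at most $t<2b$ to principals. Hence the number of level-$t$ trios that receive at least $w/4$ from broken pieces is at most
$$\frac4w\cdot2b\cdot\frac{33RN}M=\frac{264\,bRm}M\,n\le\frac{\gamma n}4.$$
Together with Lemma 6, this leaves at least $\gamma n/2$ trios of level $t$ that are unaided, receive less than $w/4$ from broken pieces, and lie on the gate of at most one intact piece.

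For each such trio, choose $i$ so that this intact piece, if it exists, has pattern $(t,i-1)$. That pattern uses $x_i$ as a low terminal and does not use $x_{i+1}$. Therefore
$$u(x_i,P)<\lambda_tw+\frac w2\le\frac32\lambda_tw,\qquad u(x_{i+1},P)<\frac w2.$$
At least $\gamma n/6\ge n/w$ of these trios have the same $i$. By Lemma 5, some gate of pattern $(t,i)$ uses only these trios and helpers with utility at most $a$.

Inside this gate, each $x_i$ has at least $3\lambda_tw$ friends and each $x_{i+1}$ has at least $w$ friends. All its principals thus more than double their utilities. Each of its helpers has at least $2t+1>\alpha(t+2)=\alpha a$ friends in it. Hence the gate $\alpha$-blocks $P$. ∎

**Theorem 9.** *For all $1\le\alpha<2$ and $\beta\ge0$ there is an integer $s$ with the following property. For every $k\ge s$ there is an unweighted graph in which every $k$-bounded partition $P$ admits a non-empty coalition $S$ with $|S|\le s$ and*
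$$W(v,S)>\alpha\,u(v,P)+\beta\qquad\text{for all }v\in S.$$
*In particular, the $\alpha$-core of this game is empty.*

*Proof.* Fix $\alpha'\in(\alpha,2)$. Construct $G_0$ for $\alpha'$ and $\gamma=1$, taking $b$ so large that $2b(1-\alpha/\alpha')\ge\beta$. Let $s=mw+2r$, which does not depend on $k$.

In $G=G_0$ all trios are unaided, so Lemma 8 gives a gate $S$ that $\alpha'$-blocks $P$. Each $v\in S$ has $W(v,S)\ge2b$. Therefore $W(v,S)-\alpha u(v,P)>(1-\alpha/\alpha')W(v,S)\ge\beta$. ∎

### 5.2 Finding a Stable Partition

We reduce from a gap version of exact cover.

**Definition 5.1 (Gap cover problem).** The input is a set $X$ and a family $\mathcal T$ of triples from $X$, with every element in at most $B$ triples. In a *yes-instance*, some subfamily partitions $X$. In a *no-instance*, every subfamily of disjoint triples has at most $(1-\eta)|X|/3$ members.

Petrank [12] proved that there are constants $B$ and $0<\eta<1$ for which distinguishing these cases is NP-hard, even for instances of three-dimensional matching.

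**Theorem 10.** *For every $1\le\alpha<2$ there is an integer $s$ such that, for every fixed $k\ge s$, it is NP-hard to distinguish between the following two cases for an unweighted graph $G$.*

- *The core of $(G,k)$ is non-empty.*
- *Every $k$-bounded partition is $\alpha$-blocked by a coalition of at most $s$ agents.*

*Proof.* Put $\gamma=\eta/4$, and choose $b$, $r$, the gadgets $F_t$ and $m$ as in Section 5.1. Let $F^*$ be a further gadget of order $b$ with $9br$ terminals. Repeat its list until every terminal has degree at least $5bm$. Let $m^*$ be its size, so that $m^*\ge9br$. Set
$$\mu=\max(m,m^*),\qquad R=(4b)^\mu,\qquad M=\lceil2000\,BbR\mu/\gamma\rceil.$$
Lift all the gadgets with a common $w>M$, and let $s=\mu w+9br$. Fix $k\ge s$ and construct $G_0$. We call a copy of the lift of $F^*$ an *escape gate*.

**Pools.** A *pool* is a sparse system of escape gates and base gates in which every unit is a single agent, and which has three properties:

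- The escape gates partition the agents.
- Some of the base gates partition the helpers.
- Every set containing at least a $1/w$-fraction of the helpers contains a base gate.

To build a pool, apply Lemma 2(2) with block sizes $m^*w$ and $(2b+2)w$. Put an escape gate with new terminals on each block of the first partition, and a base gate on each block of the second. Then apply Lemma 5 with the base pattern. This gives a pool with exactly $d$ escape gates for every sufficiently large multiple $d$ of some constant.

**The reduction.** Regard two triples of $\mathcal T$ as adjacent if they intersect. This graph has degree at most $3B$. We can therefore greedily color the triples with a constant number $\Lambda$ of colors so that distinct triples within distance $k^3$ have different colors.

By Lemma 2(2), take a set $Y$ with one partition into blocks of size $r$ for each color, and with no incidence cycle of length at most $2k$. By taking disjoint copies of $Y$, we may assume that there is a pool with $d=n|Y|/r$ escape gates.

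The graph $G$ contains a copy $G_{e,y}$ of $G_0$ for every $(e,y)\in X\times Y$. Number the trios of each level from $1$ to $n$. The *team* $(e,y,j)$ consists of the $3b$ principals in the trios numbered $j$ in $G_{e,y}$.

For every $\tau\in\mathcal T$, add a pool with new helpers. Index its escape gates by the pairs $(j,D)$, where $j\in[n]$ and $D$ is a block of the partition for the color of $\tau$. Identify the terminals of gate $(j,D)$ with the members of the $3r$ teams $(e,y,j)$ with $(e,y)\in\tau\times D$.

The graph $G_0$, the set $Y$ and the pool depend only on $\alpha$ and $k$. The reduction is thus deterministic and takes polynomial time.

**A yes-instance has a non-empty core.** Fix an exact cover. Let $P$ consist of the escape gates in the pools of the chosen triples, together with base gates that partition the helpers of every other pool and of every $G_{e,y}$. This is a $k$-bounded partition. Every helper has utility at least $2b+1$, and every principal has utility at least $5bmw$.

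Suppose that a $k$-bounded coalition $S$ $1$-blocks $P$. Every helper in $S$ has at least $2b+2$ friends in $S$. Apply Lemma 4, with $a=2b+2$ and $z=0$, to the part of $S$ in each pool and in each copy of $G_0$. Write $p$ and $h$ for the numbers of principals and helpers in that part.

In a pool, each gate gives a helper at most $2b+1$ friends, so every helper of $S$ is a link. Thus $h\le5(p+h/M)$, which gives $h\le10p$ and $\Phi\le2p$. There are at most $20p$ occurrences, and they give the principals total utility at most $20bp$.

In a copy of $G_0$, every helper of $S$ is a link or lies in a broken or intact piece. Lemmas 4 and 6 give
$$h\le16R(p+h/M)+mwp.$$
Since $w>M\ge2000R$, it follows that $h\le3mwp$, and then that $11R\Phi\le mwp$. Broken and intact pieces therefore contain at most $2mwp$ occurrences. They give the principals total utility at most $4bmwp$.

These bounds on $h$ show that $S$ contains a principal. Each principal belongs to one copy of $G_0$ and to at most $B$ pools. The average of $W(v,S)$ over the principals of $S$ is therefore at most $4bmw+20bB\le5bmw$. Some principal does not gain, which is a contradiction.

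**In a no-instance, every partition is $\alpha$-blocked.** Let $P$ be a $k$-bounded partition, and suppose that no gate $\alpha$-blocks it. We show that many teams receive little from the pools.

A pool has $N^*=dm^*w$ helpers and at most $N^*/w$ principals. Fewer than $N^*/w$ of its helpers have utility below $b+2$, since otherwise a base gate would $\alpha$-block $P$. By Lemma 4 with $a=b+2$, its broken pieces give principals total utility at most $33bRN^*/M$. There are at most $B|X|$ pools, there are $n|X||Y|$ teams, and $d\le n|Y|$. Hence the fraction of teams that receive at least $w/4$ from broken escape pieces is at most
$$132\,BbRm^*/M\le\eta/4. \tag{2}$$

We turn to the intact escape pieces. Fix $j$, and let $I$ be the number of intact pieces of escape gates with index $j$. Consider such a piece, with coalition $C$, triple $\tau$ and block $D$. For $y\in D$, say that it *holds* $(\tau,y)$ if $C$ contains all three teams $(e,y,j)$ with $e\in\tau$. It holds at least $r-b+1$ pairs.

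For each $y$, divide the held pairs $(\tau,y)$ into *clumps*, which are the connected components under intersection of triples. All teams of a clump lie in one coalition, and different clumps have disjoint teams. For fixed $y$, choosing one triple from each clump gives a family of disjoint triples. There are therefore at most $(1-\eta)|X||Y|/3$ clumps in total.

Join each piece to the clumps of the pairs that it holds. We claim that this bipartite graph is a forest. A cycle would lie in one coalition, so it would contain at most $k$ clumps. The triples in these clumps are connected under intersection and use at most $k$ elements. They are thus within distance $k^3$ of each other, and distinct ones have different colors. It follows that distinct pieces on the cycle have distinct blocks in the incidence graph of $Y$. Also, the two clumps next to a piece have different values of $y$. Replace each piece by its block and each clump by its $y$. This gives a closed walk of length at most $2k$ that never immediately reverses an edge. Such a walk contains a cycle, contrary to the choice of $Y$.

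Counting the edges of the forest gives $(r-b+1)I\le I+(1-\eta)|X||Y|/3$. Since $b/r\le\eta/40$, the number of teams with index $j$ that lie on the gate of an intact escape piece is at most
$$3rI\le\frac r{r-b}(1-\eta)|X||Y|\le\Bigl(1-\frac\eta2\Bigr)|X||Y|. \tag{3}$$

By (2) and (3), a fraction of at least $\eta/4=\gamma$ of the teams receive less than $w/4$ from all pools together. Some copy $G_{e,y}$ contains at least $\gamma n$ of these teams, so it has at least $\gamma n$ unaided trios of every level. Lemma 8 now gives an $\alpha$-blocking gate, a contradiction. Every gate has at most $s$ agents, which completes the proof. ∎

For fixed $\alpha$ and $k$, membership in the $\alpha$-core can be checked in polynomial time. Hence, for $\alpha$ and $k$ as in Theorem 10, deciding whether the $\alpha$-core is non-empty is NP-complete. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a member of the $\alpha$-core in all games whose core is non-empty.

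## 6 Conclusions and Future Work

We showed that 2 is the smallest improvement factor that guarantees a stable partition for all size bounds, even in unweighted graphs. For each smaller factor, groups of a fixed size can destabilize every partition of a suitable graph, however large the permitted coalitions are. For sufficiently large fixed $k$, achieving such a factor is also NP-hard on games with a non-empty core.

Several questions remain. Our proof does not identify the smallest $k$ for which the unweighted core can be empty, and it gives no useful estimate of how quickly the optimal factor approaches 2. It also does not determine the best additive guarantee as a function of $k$. Finally, the degrees in our graphs grow with $k$, and it would be interesting to know whether extra capacity restores stability when the maximum degree is fixed.
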